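# WHAT ONE DIRECTION COSTS: THE EXACT CONFIDENCE BOUNDARY FOR ADAPTIVE ACQUISITION

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner certifies a decision through confidence bounds on finitely many linear contrasts. We determine how small these bounds can be if they must hold for least squares under every sampling rule. Fix a finite query library and a finite symmetric set of directions. Under unit Gaussian noise, the largest probability that a standardized contrast reaches $\sqrt{2\beta}$ by time $T$ is
$$(1+o(1))\big(1-\exp(-C\beta^{r/2}e^{-\beta}\log T)\big)$$
as $\beta\to\infty$ with $\log T/\log\beta\to\infty$. Here $r$ is the largest rank of the queries that can enter the estimate of one direction, and $C$ is an explicit integral of D-optimal design values. In this regime, the formula gives the optimal constant boundary up to an additive $o(1)$, also for sub-Gaussian noise. On coordinate queries, one direction with $s$ nonzero entries has the same constant as the entire norm of an $s$-dimensional random walk. With pairwise comparisons of $k$ items, one contrast has $(k-2)!$ times the constant of the norm of a $(k-1)$-dimensional walk.

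## 1 Introduction

A decision depends on a few directions of an unknown parameter. Anonymous (2026) builds an acquisition theory on this fact, and its stopping rules all rest on one confidence event: at every time, each decision direction is estimated to within a prescribed number of standard errors. That paper compares several boundaries for this event. Its sharpest, the answer-aware boundary, pays a union over directions and a log-determinant over blocks of coordinates. Its lower bound (Proposition 4.3 there) treats directions with disjoint supports under deterministic balanced sampling.

We ask how far these boundaries can be improved when validity is required under every sampling rule. We seek the answer for each library separately, including the constant term.

The self-normalized ellipsoid pays a log-determinant (Abbasi-Yadkori et al., 2011), which cannot be improved in general for continuous-time regression with adaptive covariates (Lattimore, 2023). Khamaru et al. (2021) give related minimax lower bounds. Finite libraries behave better (Pronzato, 2009), and the mixture bounds of Kaufmann & Koolen (2021) pay an iterated logarithm for each arm involved. Whitehouse et al. (2026) pay one iterated logarithm plus the dimension times the logarithm of a condition number. Exact laws are classical without adaptive allocation, for one mean (Darling & Erdős, 1956) and for the norm of a random walk (Horváth, 1993). Graf & Bauer (2011) compute the worst-case error of a two-arm test with one adaptive reallocation. We know of no earlier exact law for unrestricted adaptive sampling from a general finite library.

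**Contributions.** *(i) An exact crossing law.* For each fixed library and finite direction set, we find the worst-case crossing probability up to a factor $1+o(1)$, at high boundaries and superpolynomial horizons (Theorem 3.2). An explicit sampling rule attains it.

*(ii) The optimal boundary.* In the same regime, we determine the smallest valid constant boundary up to an additive $o(1)$ (Corollary 3.3). Even a single direction pays for the rank of its block of queries.

*(iii) The price of adaptivity.* We evaluate the constant in closed form on the coordinate family of Anonymous (2026), for best-arm comparisons, and for pairwise queries (Propositions 4.1 and 4.2).

The proofs use mixture martingales (Robbins & Siegmund, 1970), change of measure with a Laplace approximation (Lai & Siegmund, 1977; Woodroofe, 1978), and the boundedness of weighted least-squares solutions (Ben-Tal & Teboulle, 1990). The new ingredients are the extremal mixing density and a sampling rule that makes it tight.

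## 2 Setting

**Queries and contrasts.** We work in the observable quotient, so the queries $a_1,\dots,a_K$ span $\mathbb R^m$. A *sampling rule* chooses $J_t$ from past observations and internal randomness. It then observes $Y_t=\langle a_{J_t},\theta_\star\rangle+\xi_t$. The noise is i.i.d. $N(0,1)$ unless stated otherwise. Let $N(t)$ be the vector of query counts, and put
$$V(N)=\sum_jN_ja_ja_j^\top,\qquad V_t=V(N(t)),\qquad S_t=\sum_{s\le t}a_{J_s}\xi_s .$$
Let $\mathcal G=-\mathcal G$ be a finite nonempty set of nonzero directions. For $g\in\operatorname{range}V_t$, the variance and standardized error of the least-squares estimate $\hat\theta_t$ are
$$\rho_t(g)=g^\top V_t^\dagger g,\qquad Z_t(g)=\frac{\langle\hat\theta_t-\theta_\star,g\rangle}{\sqrt{\rho_t(g)}}=\frac{g^\top V_t^\dagger S_t}{\sqrt{\rho_t(g)}} .$$
Otherwise set $Z_t(g)=0$.

**Boundaries.** Define
$$p(\beta,T)=\sup_{\text{rules}}\Pr\Big(\max_{t\le T}\max_{g\in\mathcal G}Z_t(g)\ge\sqrt{2\beta}\Big),\qquad \beta^\star(\delta,T)=\inf\{\beta:p(\beta,T)\le\delta\}.$$
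Thus $\beta^\star$ is the optimal constant boundary for event (3) of Anonymous (2026), with zero ridge and horizon $T$. Neither quantity depends on $\theta_\star$, since a rule can subtract a fixed vector of means from its observations.

## 3 Exact Boundary Theory

### 3.1 Each direction has a block

A *basis* is a set of $m$ linearly independent queries. The *block* $E_g$ consists of the queries that have a nonzero coefficient in the expansion of $g$ in some basis. Define
$$r(g)=\operatorname{rank}\{a_j:j\in E_g\},\qquad X_g=\{x:\langle a_j,x\rangle=0\text{ for all }j\notin E_g\}.$$
Let $r=\max_{g\in\mathcal G}r(g)$, and let $\mathcal X$ be the set of distinct subspaces $X_g$ with $r(g)=r$. Write $V_X$ for the quadratic form $V$ restricted to $X$. For $X\in\mathcal X$ and nonzero $x\in X$, put
$$D_X(x)=\sup\Big\{\sqrt{\det V_X(\nu)}:\ \nu\in[0,\infty)^K,\ \ \langle g,x\rangle V(\nu)x=g\ \text{ for some }g\in\mathcal G\text{ with }X_g=X\Big\},\tag{1}$$
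with $\sup\varnothing=0$. This function is homogeneous of degree $-r$. The *crossing constant* is
$$C=\frac1{2\pi^{r/2}}\sum_{X\in\mathcal X}\int_{\{x\in X:\|x\|=1\}}D_X(x)\,dS(x),\tag{2}$$
where $dS$ is surface measure, or counting measure if $r=1$.

**Proposition 3.1 (The block carries the estimate).** *For every $g\in\mathcal G$, $\dim X_g=r(g)$, and $V(N)^{-1}g\in X_g$ whenever all $N_j>0$. Moreover, $0<C<\infty$.*

The constraint in (1) says that $x^\top V(\nu)x=1$ and that Cauchy–Schwarz is tight in $\langle g,x\rangle^2\le(g^\top V(\nu)^\dagger g)\,x^\top V(\nu)x$. Under such a design, an estimation error proportional to $x$ appears in full in the contrast $g$. The value $D_X(x)$ is the D-optimal value among these designs.

### 3.2 The crossing probability

**Theorem 3.2 (Exact crossing law).** *Fix the library and $\mathcal G$. If $\beta\to\infty$ and $\log T/\log\beta\to\infty$, then*
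$$p(\beta,T)=(1+o(1))\Big(1-\exp\big(-C\beta^{r/2}e^{-\beta}\log T\big)\Big).\tag{3}$$
*The upper bound also holds for conditionally $1$-sub-Gaussian noise. The lower bound also holds for the ridge estimator with any fixed ridge and fixed $\theta_\star$, standardized by the ridge design matrix.*

The extremal rule watches for a large fluctuation anywhere in an $r$-dimensional block. When one begins, the rule estimates its shape $x$ and moves to a design from (1), which transfers the whole fluctuation into one contrast. The upper bound mixes likelihood ratios with density close to $D_X$.

The formula also gives the exact cost of the direction union. Directions with $r(g)<r$ contribute nothing to (3). Directions sharing a block combine through a maximum inside the integral, and different blocks add.

### 3.3 The optimal boundary

**Corollary 3.3 (The boundary up to $o(1)$).** *Fix the library and $\mathcal G$. For $\delta\le1/2$, put $\zeta=\log\log T-\log\log\frac1{1-\delta}$. If $\zeta\to\infty$ and $\log T/\log\zeta\to\infty$, then*
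$$\beta^\star(\delta,T)=\zeta+\frac r2\log\zeta+\log C+o(1).\tag{4}$$

This covers fixed $\delta$ with $T\to\infty$. It also covers $\delta\to0$ with $T$ superpolynomial in $\log(1/\delta)$, where $\zeta=\log(1/\delta)+\log\log T+o(1)$.

The ellipsoid boundary contains a term $\frac m2\log T$ under balanced sampling, whereas (4) has a single $\log\log T$. No further improvement is possible in the worst case. By the definition of $\beta^\star$, any boundary valid under every rule, even a data-dependent one, has supremum at least $\beta^\star$ over data and times $t\le T$. Taking $\mathcal G=\{\pm g\}$ applies this conclusion to each direction separately.

## 4 The Price of Adaptivity

### 4.1 One direction costs a whole ellipsoid

The family $\mathcal F_n$ of Anonymous (2026) has queries $e_1,\dots,e_n$. Its decision directions are the nonzero vectors in $\{-1,0,1\}^n/n$.

**Proposition 4.1 (Coordinate queries).** *Let the queries be $e_1,\dots,e_n$, with $n\ge2$.*

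*(a) If $\mathcal G=\{\pm g\}$ and $g$ has $s$ nonzero entries, then $r=s$ and $C=1/\Gamma(s/2)$.*

*(b) For the decision directions of $\mathcal F_n$, $r=n$ and $C=2^{n-1}/\Gamma(n/2)$.*

*(c) For $\mathcal G=\{\pm e_i\}_{i\le n}$, $r=1$ and $C=n/\sqrt\pi$.*

*(d) For $\mathcal G=\{e_i-e_j\}_{i\ne j}$, $r=2$ and $C=\binom n2$.*

The exponent and constant in (a) are those of the Darling–Erdős law for the norm of an $s$-dimensional Gaussian walk (Horváth, 1993). One direction under adaptive sampling therefore costs as much as every direction of its support under round robin. Part (d) gives the boundary $\zeta+\log\zeta+\log\binom n2+o(1)$ for all pairwise contrasts of $n$ Gaussian arms.

### 4.2 Pairwise queries cost a factorial

**Proposition 4.2 (Pairwise queries).** *Let the queries be all differences $e_i-e_j$ among $k\ge2$ items, in the quotient $\mathbf 1^\perp$. For a single contrast $\mathcal G=\{\pm(e_u-e_v)\}$,*
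$$r=k-1,\qquad C=\frac{(k-2)!}{\Gamma((k-1)/2)} .$$
*For all contrasts together, $r=k-1$ and $C$ is $\binom k2$ times this value.*

The factorial counts the orders in which a rule can arrange the other items along a path from $u$ to $v$. A contrast between two items pays for all $k-1$ dimensions, and its constant term in (4) is $\frac k2\log k+O(k)$. The union over pairs is exactly additive and adds only $\log\binom k2$.

## 5 Conclusion

For a fixed finite library, the worst-case boundary is determined asymptotically by a block rank and one design integral. Restricting attention to decision directions does not remove the cost of the other dimensions in their blocks.

Our results concern constant boundaries over long horizons, and the error terms are not uniform in the library. A particular sampling rule, a different estimator, or a shorter horizon may allow a smaller boundary.

## A Proofs

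### A.1 Setting and auxiliary results

Write $b=\sqrt{2\beta}$ and
$$\ell_t(\theta)=\langle\theta,S_t\rangle-\tfrac12\theta^\top V_t\theta .$$
Under conditionally $1$-sub-Gaussian noise, $e^{\ell_t(\theta)}$ is a supermartingale. Ville's inequality states that a nonnegative supermartingale $M$ ever reaches $H$ with probability at most $M_0/H$. Positive constants $c$ depend only on the library and $\mathcal G$, unless stated otherwise, and may change between occurrences.

**Lemma A.1 (Witnesses).** *There is $\kappa\ge1$ with the following property. If $g\in\mathcal G$, $N\in[0,\infty)^K$, $g\in\operatorname{range}V(N)$ and $\rho=g^\top V(N)^\dagger g$, then some $x\in X_g$ satisfies*
$$V(N)x=\frac g{\sqrt\rho},\qquad \langle g,x\rangle=\sqrt\rho,\qquad |\langle a_j,x\rangle|\le\kappa\sqrt\rho,\qquad N_j|\langle a_j,x\rangle|\le\frac\kappa{\sqrt\rho}\quad\text{for all }j.\tag{5}$$

*Proof.* Choose $\kappa$ so that every nonzero coefficient of any $g\in\mathcal G$ in any basis has absolute value in $[1/\kappa,\kappa]$. First let all $N_j>0$, and put $V=V(N)$ and $h=V^{-1}g$.

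For a set $F$ of $m-1$ queries, write $[F,v]=\det((a_j)_{j\in F},v)$ and $N^F=\prod_{j\in F}N_j$. Cauchy–Binet gives
$$\langle a_j,h\rangle=\frac{\sum_FN^F[F,a_j][F,g]}{\det V},\qquad \rho=\frac{\sum_FN^F[F,g]^2}{\det V},\qquad N_j\sum_FN^F[F,a_j]^2\le\det V.\tag{6}$$
If $[F,a_j][F,g]\ne0$, then $F\cup\{j\}$ is a basis, and $[F,g]/[F,a_j]$ is the coefficient of $a_j$ in $g$. Hence
$$|[F,a_j][F,g]|\le\kappa\min\{[F,g]^2,[F,a_j]^2\}.$$
It follows that $|\langle a_j,h\rangle|\le\kappa\rho$ and $N_j|\langle a_j,h\rangle|\le\kappa$.

The monomials $N^F$ are distinct, so $\langle a_j,h\rangle$ vanishes identically in $N$ exactly when $j\notin E_g$. In particular $h\in X_g$. Take $x=h/\sqrt\rho$.

For general $N$, apply this to $N+\eta\mathbf1$. The variance is at most $\rho$, so the vectors $h$ stay bounded as $\eta\downarrow0$. Any limit point solves $V(N)h=g$, has $\langle g,h\rangle=\rho$, and inherits the bounds. ∎

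We call $x$ a *witness*. It satisfies $x^\top V(N)x=1$ and $\|x\|\asymp\sqrt\rho$. For $N=N(t)$, it also satisfies $\langle x,S_t\rangle=Z_t(g)$. Inserting (5) into $\sum_jN_j\langle a_j,x\rangle^2=1$, and using $N_j\le N_j^2$ for integer counts, gives
$$\frac1{\kappa^2t}\le\rho_t(g)\le K\kappa^2.\tag{7}$$

**Proof of Proposition 3.1.** We have shown that $h(N)=V(N)^{-1}g\in X_g$. By (6), for generic positive $N$ all $\langle a_j,h\rangle$ with $j\in E_g$ are nonzero. At such $N$, the derivatives
$$\partial h/\partial N_j=-\langle a_j,h\rangle V(N)^{-1}a_j$$
span an $r(g)$-dimensional subspace of $X_g$. Conversely, the map $x\mapsto(\langle a_j,x\rangle)_{j\in E_g}$ is injective on $X_g$ and has rank at most $r(g)$. Thus $\dim X_g=r(g)$.

Two consequences will be used below. The subspace $X_g$ determines $E_g$, as the set of queries that do not vanish on it. Also, any *block basis*, meaning a maximal independent subset $B\subseteq E_g$, gives coordinates $(\langle a_j,x\rangle)_{j\in B}$ on $X_g$.

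The map $h$ is a submersion onto $X_g$ at generic $N$, so its image has interior. When $r(g)=r$, the pair $(h/\sqrt\rho,N)$ is feasible in (1). Homogeneity gives $D_{X_g}>0$ on an open set, so $C>0$. Each $D_X$ is measurable, being an increasing limit of upper semicontinuous functions obtained by bounding $\nu$.

Finally, suppose $\nu$ is feasible for a unit vector $x$ and $V_X(\nu)$ is nonsingular. Then $x$ is a witness up to sign, so $\rho\asymp1$ and $\nu_j\le c/|\langle a_j,x\rangle|$ for $j\in E_g$. Cauchy–Binet yields
$$D_X(x)\le c\sum_{B}\prod_{j\in B}|\langle a_j,x\rangle|^{-1/2},$$
summed over block bases. The right side is integrable on the sphere. ∎

**Lemma A.2 (One window).** *Fix $g\in\mathcal G$, $u>0$ and $\beta,A\ge1$. Under any rule and conditionally $1$-sub-Gaussian noise, the probability that some $t$ has*
$$Z_t(g)\ge b\quad\text{and}\quad u/2<\sqrt{\rho_t(g)}\le u$$
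*is at most $c\beta^{r(g)/2}e^{-\beta}$. If we also require $N_j(t)\rho_t(g)>A$ for some $j\in E_g$, the bound is multiplied by $c(A^{-1/2}+\beta^{-1/2})$.*

*Proof.* At such a time, a witness $x$ has $\ell_t(bx)=bZ_t(g)-\beta\ge\beta$. Choose a block basis $B$ maximizing $\sum_{j\in B}N_j$. By basis exchange, each $a_l$ with $l\in E_g$ is a combination of those $a_j$, $j\in B$, that have $N_j\ge N_l$.

The coordinates $y_j=\langle a_j,x\rangle$, $j\in B$, satisfy $|y_j|\le\kappa u$ and $N_j|y_j|\le2\kappa/u$. Round them independently and without bias to adjacent points of the grid
$$\{\pm\kappa u(i/M)^2:0\le i\le M\},\qquad M=\lceil\sqrt\beta\rceil .$$
The rounding variance $v_j$ is at most $3\kappa u|y_j|/M^2$, so $N_jv_j\le6\kappa^2/\beta$. By the choice of $B$, the rounded vector $x'\in X_g$ satisfies
$$\mathbb E\,(x'-x)^\top V_t(x'-x)\le c\sum_{j\in B}N_jv_j\le c/\beta .$$
Unbiasedness now gives $\mathbb E\,\ell_t(bx')\ge\beta-c$.

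Hence $\ell_t(bx')\ge\beta-c$ at one of at most $c(2M+1)^{r(g)}$ deterministic points. Ville's inequality and a union bound prove the first claim.

Under the extra requirement, some $j\in B$ has $N_j>A/u^2$, and so $|y_j|\le2\kappa u/A$. This coordinate can only be rounded to indices $i\le M\sqrt{2/A}+1$, which proves the second claim. ∎

**Common notation for Theorem 3.2.** Put
$$\psi=\beta^{r/2}e^{-\beta},\qquad \Lambda=C\psi\log T .$$
By passing to subsequences, we may assume that $\Lambda$ is bounded or tends to infinity. In the second case the upper bound is trivial. The lower bound then follows from the bounded case by reducing $T$ until $\Lambda$ is close to an arbitrarily large constant. We therefore assume $\Lambda=O(1)$, so that $\Lambda\asymp1-e^{-\Lambda}$.

Set
$$w=\lceil10\log_2\beta\rceil,\qquad L=\big\lfloor\min\{\beta,\sqrt{w\log T}\}\big\rfloor .$$
Then $w=o(L)$, $L=o(\log T)$ and $L\le\beta$. By (2) and homogeneity,
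$$\sum_{X\in\mathcal X}\int_{X\cap\{1<\|x\|<2\}}D_X(x)\,dx=\pi^{r/2}C\log4.\tag{8}$$

### A.2 Proof of Theorem 3.2: upper bound

Fix $A\ge1$ and $\eta\in(0,1)$. All $o(1)$ terms refer to these fixed values.

**Step 1: regular crossings.** For $e=0,1,\dots$, define *shell* $e$ and its *core* by
$$2^{-(e+1)L}<\|x\|\le2^{-eL}\qquad\text{and}\qquad 2^{-(e+1)L+w}<\|x\|\le2^{-eL-w}.$$
By (7), the cores that can contain a witness up to time $T$ lie among the first $n_T=(1+o(1))\log_4T/L$.

Call a crossing $Z_t(g)\ge b$ *regular* if $r(g)=r$, its witness lies in a core, and $N_j(t)\rho_t(g)\le A$ for all $j\in E_g$. There are $O(\log T)$ dyadic windows for $\sqrt{\rho_t(g)}$. Only $O(wn_T)=o(\log T)$ of them allow a witness outside the cores. By Lemma A.2, an irregular crossing has probability at most
$$(cA^{-1/2}+o(1))\Lambda .$$

**Step 2: the mixing density.** At a regular crossing, put $X=X_g$ and $\omega=x/\|x\|$. Put $\nu_j=\|x\|^2N_j(t)$ on $E_g$ and $\nu_j=0$ elsewhere. Then $(\omega,\nu)$ belongs to the compact set $\mathcal K_X$ of feasible pairs in (1) with $\|\omega\|=1$ and $\nu\in[0,cA]^K$.

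For unit $\omega'\in X$, define
$$D_X^\eta(\omega')=\sup\big\{\det(V_X(\nu)+\eta I)^{1/2}:(\omega,\nu)\in\mathcal K_X,\ \|\omega-\omega'\|\le\eta\big\}.$$
Extend this function homogeneously with degree $-r$, and define $C_\eta$ from it as in (2). On the sphere, $D^\eta_X$ is upper semicontinuous and bounded uniformly in $\eta$. Compactness gives $\lim_{\eta\downarrow0}D_X^\eta\le D_X$. Hence $\lim_{\eta\downarrow0}C_\eta\le C$.

**Step 3: one supermartingale per shell.** Assign the $n$-th observation of each query to *epoch* $e$ if $4^{eL}<n\le4^{(e+1)L}$. Let $\ell^e_t$ be $\ell_t$ computed from the observations of epoch $e$ alone. Then
$$M_t^e=\sum_{X\in\mathcal X}\int_{X\cap\text{shell }e}e^{\ell_t^e(bx')}D_X^\eta(x')\,dx'$$
is a supermartingale. As in (8), $M_0^e=\pi^{r/2}C_\eta L\log4$.

Consider the event that, for every $e<n_T$ and every query, all partial sums of its first $4^{eL}$ noises have absolute value at most $\beta2^{eL}$. By Ville's inequality, it fails with probability at most $2Kn_Te^{-\beta^2/2}=o(\Lambda)$. We work on this event.

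Suppose a regular crossing has its witness $x$ in core $e$. For large $\beta$, the counts in $E_g$ are at most $cA\|x\|^{-2}\le4^{(e+1)L}$. The other queries vanish on $X$. Thus $\ell_t$ and $\ell_t^e$ differ on $X$ only through the first $4^{eL}$ observations of each query. For $x'\in X$ with $\|x'\|\le2\|x\|$,
$$|\ell_t(bx')-\ell_t^e(bx')|\le c\,(b\beta2^{-w}+\beta4^{-w})=o(1).$$

Let $U=V_X(N(t))+\eta\|x\|^{-2}I$. For $v\in X$ with $\|v\|\le\eta\|x\|/2$, the point $x+v$ lies in shell $e$, and its normalization is within $\eta$ of $\omega$. Therefore
$$D_X^\eta(x+v)\ge(1+\eta)^{-r}\sqrt{\det U},\qquad \ell_t(b(x+v))\ge\beta+b\langle v,S_t-bV_tx\rangle-\beta v^\top Uv .$$
Integrate over this ball. Pairing $v$ with $-v$ removes the linear term, since $\cosh\ge1$. A centered Gaussian with covariance $(2\beta U)^{-1}\preceq\|x\|^2I/(2\beta\eta)$ lies in the ball with probability at least $1-2r/(\beta\eta^3)$. We obtain the deterministic bound
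$$M_t^e\ge H:=(1-o(1))(1+\eta)^{-r}\pi^{r/2}/\psi .$$

**Step 4: combining the shells.** Let
$$\Pi_t=\prod_{e<n_T}\big(1-M_t^e/H\big)_+ .$$
Each factor is a submartingale. In each round at most one factor changes, and its index is known before the noise is drawn. Thus $\Pi_t$ is a submartingale with values in $[0,1]$.

By optional stopping, it reaches zero by time $T$ with probability at most $1-\Pi_0$. Since $M_0^e/H=O(L\psi)\to0$,
$$\Pi_0=\exp\big(-(1+o(1))(1+\eta)^r(C_\eta/C)\Lambda\big).$$
On the event of Step 3, a regular crossing forces $\Pi_t=0$. Hence
$$p(\beta,T)\le1-\Pi_0+(cA^{-1/2}+o(1))\Lambda .$$
Letting $\eta\downarrow0$ and then $A\to\infty$ proves the upper bound. Only sub-Gaussianity was used. ∎

### A.3 Proof of Theorem 3.2: lower bound

**Step 1: smooth designs on finitely many cubes.** Fix $0<C'<C$. We construct disjoint compact cubes $Q_i\subset X_i\cap\{1<\|x\|<2\}$, with $X_i=X_{g_i}\in\mathcal X$, and numbers $d_i>0$. Each cube has a smooth map $\nu^i$ from a neighborhood of $Q_i$ in $X_i$ to $(0,\infty)^K$. On that neighborhood,
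$$\langle g_i,x\rangle>0,\qquad \langle g_i,x\rangle V(\nu^i(x))x=g_i,\qquad \sqrt{\det V_{X_i}(\nu^i(x))}\ge d_i,\tag{9}$$
and in total
$$\sum_id_i\operatorname{vol}(Q_i)\ge\pi^{r/2}C'\log4.\tag{10}$$

Take $x\in X$ with $\langle a_j,x\rangle\ne0$ for every $j$ in the block, and let $0<d<D_X(x)$. Choose $(g,\nu)$ feasible in (1) with value above $d$. Since $\mathcal G$ is symmetric, we may assume $\langle g,x\rangle>0$. The support of $\nu$ contains a block basis $B$.

Increase the coordinates of $\nu$ outside $B$ slightly, so that they are positive, and freeze them. For $x'\in X$ near $x$, solve
$$\sum_{j\in E_g}\nu_j\langle a_j,x'\rangle a_j=g/\langle g,x'\rangle$$
for $(\nu_j)_{j\in B}$. This is possible because $g$ lies in the span of its block. The solution is smooth and close to the original one, so (9) holds near $x$ with the value $d$.

Now partition each $X$ into dyadic cubes. To a cube that lies in $\{1<\|x\|<2\}$ and misses the other members of $\mathcal X$, assign the supremum of the $d$ for which (9) is achievable near it. Assign zero to all other cubes. As the mesh shrinks, these step functions have lower limit at least $D_X$ almost everywhere on the shell. Fatou's lemma and (8) give (10), after shrinking the cubes slightly to make them disjoint.

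Choose $\gamma>0$ so that $\operatorname{dist}(2^kQ_i,Q_{i'})>2\gamma$ for all integers $k$, unless $k=0$ and $i=i'$. Decrease $\gamma$ so that each $\nu^i$ is defined and Lipschitz within distance $\gamma$ of $Q_i$, with entries at least some $\nu_->0$. From now on, constants may depend on these choices, but not on $\eta$, $\beta$ or $T$.

**Step 2: one attempt.** Fix a small $\eta\in(0,1/4)$ and an integer $k_0\ge w$. An *attempt* uses the scales $k_0\le k<k_0+L$. It subtracts the means under $\theta_\star$ and computes $V$, $S$, $Z$ and $\ell$ from its own observations only. It has three phases.

1. *Screen.* For $k=k_0,k_0+1,\dots$, bring every count to $\lceil4^k\nu_-/4\rceil$ and compute $\hat x=2^kV^{-1}S/b$. At the first $k$ for which $\hat x$ is within $\gamma$ of some $Q_i$, commit to $(i,k)$. Let $x_0$ be the point of $Q_i$ nearest to $\hat x$. If no scale qualifies, end the attempt.

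2. *Learn.* Write $X=X_i$ and $g=g_i$, and let $P$ be the orthogonal projection onto $X$. Bring the counts to $\lceil(1-2\eta)4^k\nu^i(x_0)\rceil$, and put $x_1=2^kV_X^{-1}PS/b$. End the attempt if $\operatorname{dist}(x_1,Q_i)>\gamma$ or $\|\nu^i(x_1)-\nu^i(x_0)\|_\infty>\eta\nu_-$.

3. *Align.* Bring the counts to $\lceil s4^k\nu^i(x_1)\rceil$ with $s=1-\eta$. Then *sweep* $s$ up to $1+\eta$, making the required queries one at a time.

The prescribed counts never decrease. An attempt uses at most $c4^{k_0+L}$ queries.

**Step 3: the attempt under a planted fluctuation.** Let $\Pr_\theta$ be the law under which $\xi_t$ has mean $\langle a_{J_t},\theta\rangle$. Its density with respect to the true law $\Pr_0$ is $e^{\ell(\theta)}$ at any bounded stopping time.

Take $\theta=b2^{-k}x$ with $x\in Q_i$. All estimates below are uniform in $i$, $k$ and $x$. Put $\tilde V=4^{-k}V$ and $\tilde S=2^{-k}S$. Then
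$$\tilde S=b\tilde Vx+W,$$
where $W$ is a martingale with predictable covariance $\tilde V$.

At screening scale $k'\le k$, the vector $\hat x$ is Gaussian with mean $2^{k'-k}x$ and covariance $O(1/\beta)$. With probability at least $1-cLe^{-\beta/c}$, all these errors are below $\gamma$, and the attempt commits exactly to $(i,k)$. From then on $\tilde V\asymp I$.

Both $x_0-x$ and $x_1-x=\tilde V_X^{-1}PW/b$ are $O(1/b)$ in probability. So phase 3 is reached with probability $1-o(1)$.

The residual $R=P(\tilde S-b\tilde Vx_1)$ is zero at the end of phase 2. With $\Delta$ denoting increments after that time,
$$R=P\big(b\,\Delta\tilde V(x-x_1)+\Delta W\big),\qquad \|\Delta\tilde V\|\le c\eta .$$
Chebyshev's inequality gives $b\|x-x_1\|\le\eta^{-1/2}$ except with probability $c\eta+o(1)$. Doob's inequality gives $\sup\|\Delta W\|\le\eta^{1/4}$ except with probability $c\sqrt\eta$, and $\sup\|W\|\le b$ except with probability $o(1)$. Also, the at most $c4^k$ noises are all bounded by $k$ in absolute value, except with probability $o(1)$.

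Hence, with probability at least $1-c\sqrt\eta-o(1)$, the following hold throughout phase 3:
$$\|R\|\le c\eta^{1/4},\qquad \|\tilde S\|\le cb,\qquad |\xi_t|\le k.\tag{11}$$

During the sweep, $\tilde V=sV(\nu^i(x_1))+O(4^{-k})$. By (9),
$$P\tilde S=\frac{bs}{\langle g,x_1\rangle}Pg+R+O(b4^{-k}).\tag{12}$$
Give $X$ the inner product $\langle u,v\rangle_*=u^\top\tilde V_X^{-1}v$. Since $V^{-1}g\in X$, we have $V^{-1}g=V_X^{-1}Pg$. Therefore
$$Z(g)=\frac{\langle Pg,P\tilde S\rangle_*}{\|Pg\|_*},\qquad 2\max_X\ell=\|P\tilde S\|_*^2,\qquad \|Pg\|_*^2=\frac{\langle g,x_1\rangle^2}s+O(4^{-k}).$$
The difference $2\max_X\ell-Z(g)^2$ is the squared distance from $P\tilde S$ to the line through $Pg$. So (11) and (12) give
$$Z(g)=b\sqrt s+O(\eta^{1/4}),\qquad 2\max_X\ell-Z(g)^2\le c\sqrt\eta .$$

For large $\beta$, the sweep therefore starts with $Z(g)<b$ and ends with $Z(g)>b$. By (11), one query changes $Z(g)$ by $O(k2^{-k}+b4^{-k})$. This is $o(1/b)$ because $2^k\ge\beta^{10}$. At the first time $\tau$ in the sweep with $Z(g)\ge b$, we thus have
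$$\max_X\ell_\tau\le\beta+c\sqrt\eta,\qquad \|\tilde S_\tau\|\le cb.\tag{13}$$

Let $\mathcal A_{i,k}$ be the event that the attempt commits to $(i,k)$, the time $\tau$ exists, and (13) holds. This event is determined at time $\tau$. We have shown that
$$\Pr\nolimits_{b2^{-k}x}(\mathcal A_{i,k})\ge1-c\sqrt\eta-o(1)\qquad\text{for all }x\in Q_i.\tag{14}$$

**Step 4: change of measure.** On $\mathcal A_{i,k}$, (9) gives $\sqrt{\det\tilde V_X}\ge(1-\eta)^{r/2}d_i$. Hence
$$\int_Xe^{\ell_\tau(b2^{-k}x)}\,dx=\frac{(\pi/\beta)^{r/2}\,e^{\max_X\ell_\tau}}{\sqrt{\det\tilde V_X}}\le\frac{(1+c\sqrt\eta)\,\pi^{r/2}}{\psi\,d_i}.$$
Integrate (14) over $Q_i$, change measure to $\Pr_0$, and apply this bound. The result is
$$\Pr\nolimits_0(\mathcal A_{i,k})\ge(1-c\sqrt\eta-o(1))\,\pi^{-r/2}\psi\,d_i\operatorname{vol}(Q_i).$$
These events are disjoint. Call their union a *success*. By (10), an attempt succeeds with probability at least
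$$(1-c\sqrt\eta-o(1))\,C'\psi L\log4.\tag{15}$$

**Step 5: repeating attempts.** Run attempts $e=0,1,\dots$ in succession, with $k_0=e(L+w)+w$ and with $\beta+\eta$ in place of $\beta$. The bound (15) persists, with a new constant $c$. At least $(1-o(1))\log_4T/L$ attempts finish by time $T$. Their successes are independent, because each attempt uses only its own noise.

It remains to include the earlier observations in $Z_t$. There are at most $c4^{e(L+w)}$ of them before attempt $e$. Their contribution to $S_t$ has norm at most $\beta2^{e(L+w)}$, except with probability $ce^{-\beta^2/c}$. These exceptional probabilities sum to $o(\Lambda)$.

Outside the exceptional events, the earlier observations change $\tilde V$ by $O(4^{-w})$ and $\tilde S$ by $O(\beta2^{-w})$. A fixed ridge $\lambda$ adds $\lambda I$ to $V$ and $-\lambda\theta_\star$ to $S$, and obeys the same bounds. At a success, $\tilde V\asymp I$ and $\|\tilde S\|\le cb$, so these changes move $Z(g)$ by $o(1/b)$.

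Since $\sqrt{2\beta+2\eta}-b\ge\eta/(2b)$, such a success is a true crossing of $b$. Therefore
$$p(\beta,T)\ge1-\exp\big(-(1-c\sqrt\eta-o(1))(C'/C)\Lambda\big)-o(\Lambda).$$
Letting $\eta\downarrow0$ and then $C'\uparrow C$ proves the lower bound. ∎

### A.4 Proofs of Corollary 3.3 and of Section 4

**Corollary 3.3.** For fixed $y\ne0$, take $\beta=\zeta+\frac r2\log\zeta+\log C+y$. Then
$$C\beta^{r/2}e^{-\beta}\log T=(1+o(1))\,e^{-y}\log\tfrac1{1-\delta}.$$
Theorem 3.2 gives $p(\beta,T)=(1+o(1))\big(1-(1-\delta)^{e^{-y}}\big)$. The ratio of $1-(1-\delta)^{e^{-y}}$ to $\delta$ is bounded away from one on $(0,1/2]$. It is below one for $y>0$ and above one for $y<0$. Since $p$ is nonincreasing in $\beta$, (4) follows. ∎

**An integral.** The measure $\sqrt{\det V_X}\,dx$ does not depend on the linear coordinates used on $X$. By homogeneity, the integral in (2) equals the integral of $D_X$ over $\{1<\varphi<e\}$, for any positive continuous function $\varphi$ that is homogeneous of degree one.

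Consider a cone with coordinates $y\in(0,\infty)^s$ on which
$$D_X(x)\,dx=\Big(\sum_jy_j\Big)^{-s/2}\prod_jy_j^{-1/2}\,dy.\tag{16}$$
With $\varphi=\sum_jy_j$, the Dirichlet integral gives the value $\pi^{s/2}/\Gamma(s/2)$. Each such cone therefore contributes $1/(2\Gamma(s/2))$ to $C$.

**Proposition 4.1.** The block of $g$ is its support. On it, the constraint in (1) forces $\nu_j=g_j/(x_j\langle g,x\rangle)$. This is feasible exactly when all $g_jx_j$ have the same sign. On each of these two cones, $y_j=|g_jx_j|$ gives (16), which proves (a).

In (b), the directions of largest rank have full support. Each of the $2^n$ orthants is feasible for exactly one pair $\pm g$. In (c) and (d), there are respectively $n$ and $\binom n2$ distinct blocks, each contributing as in (a). ∎

**Proposition 4.2.** Every edge of the complete graph lies on a simple path from $u$ to $v$, and this path extends to a spanning tree. So the block contains all queries, and $r=k-1$.

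Take $x$ with distinct coordinates and $x_u>x_v$. The constraint in (1) says that $f_{ij}=\nu_{ij}(x_i-x_j)$ is a flow of value $1/(x_u-x_v)$ from $u$ to $v$. The flow runs from higher to lower values of $x$.

If $\det V_X(\nu)>0$, the weighted graph is connected. The maximum principle then makes $u$ the highest item and $v$ the lowest. Sort the items and let $y_1,\dots,y_{k-1}$ be the consecutive gaps, so that $\sum_ly_l=x_u-x_v$.

In the coordinates $y$, the $l$-th diagonal entry of $V_X(\nu)$ is the sum of $\nu_{ij}$ over the edges crossing gap $l$. Each such edge has $|x_i-x_j|\ge y_l$, and together these edges carry the whole flow. The entry is therefore at most $1/(y_l\sum_{l'}y_{l'})$.

Hadamard's inequality bounds the determinant by the product of these quantities. Sending all the flow along the sorted path attains the bound. Thus (16) holds with $s=k-1$ on each of the $2(k-2)!$ cones in which $u$ and $v$ are the two extreme items, and $D_X$ vanishes almost everywhere outside them.

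When $\mathcal G$ contains all contrasts, each of the $k!$ orderings has exactly one extreme pair. This gives $C=k!/(2\Gamma((k-1)/2))$. ∎
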